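# HOEFFDING'S COMPARISON THEOREM FOR MATROIDS AND FOR THE EMPIRICAL PROCESS OF INDEPENDENT RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

**Introduction.** Let $X=(X_1,\dots,X_n)$ consist of independent observations with arbitrary distributions, and let $Y$ be an i.i.d. sample of size $n$ from their average. Rechtschaffen [15] showed that in the limit the Kolmogorov statistic of $X$ is stochastically no larger than that of $Y$. At a single point of the empirical distribution function, Hoeffding [9] had obtained a comparison of tails which is exact for every $n$. This paper proves an exact comparison for the whole empirical process.

The natural setting is a matroid. If $T$ is the size of the sample minus its rank, we prove that

$$P[T(X)>k]\le P[T(Y)>k]\qquad\text{for every integer } k\ge E\,T(Y)+3 ,$$

whatever the matroid, the distributions and the sample size. The same holds when $k$ exceeds a median of $T(Y)$ by $C\log n$, with $C$ absolute. One unit below the mean or the median the inequality can fail.

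It follows that the i.i.d. sample is least favorable for every confidence band obtained by widening, by at least $C\log n$ ranks, a band of i.i.d. coverage at least $\frac12$. It also follows that Massart's bound $2e^{-2\lambda^2}$ holds for all independent samples when $\lambda\ge0.627+4n^{-1/2}$. The main tool is a finite-sample counterpart of Ehrhard's Gaussian inequality (Theorem 1.1).

**1. Theoretical preliminaries.** Throughout, $n\ge2$, the $X_i$ take values in a measurable space $S$ and have distributions $P_i$, and the $Y_i$ have distribution $\bar P=n^{-1}\sum P_i$.

When $T$ counts the observations falling in a fixed set, Hoeffding's theorem [9] gives the inequality above for all integers $k\ge E\,T(Y)$. Gleser [8] showed that, slightly farther from the mean, the tail increases whenever two of the distributions are averaged.

On the real line, let $D^+$, $D^-$ and $D$ be the one-sided and two-sided Kolmogorov distances between the empirical distribution function and the distribution function $\bar F$ of $\bar P$. Then

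$$P[n^{1/2}D^\pm(Y)>\lambda]\le e^{-2\lambda^2},\qquad\lambda\ge0. \tag{1}$$

This is due to Massart [11] when the right side is at most $\frac12$, and to Reeve [16] in general. For $X$, the method of Bretagnolle [4] ([18], Chapter 25) compares expectations of convex functions and loses a factor $e$ in passing to tails. The resulting bound $e\cdot e^{-2\lambda^2}$ is the one used in recent work [14]. The limit theorem of [15] loses no factor, but it rests on Anderson's inequality [2] for the Gaussian limit.

Two other Gaussian facts serve as our models. By Ehrhard's inequality [7], the normal quantile of the Gaussian measure of a convex set is a concave function of translations of the set. From Ehrhard's inequality, Kwapień [10] deduced that the median of a convex function of a Gaussian vector does not exceed its mean. Neither result is used in the proofs.

Write $\sigma x$ for the finite sequence $\sigma$ with the point $x$ appended. A *nullity* is a symmetric, measurable, integer-valued function $T$ of finite sequences from $S$ such that

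$$0\le T(\sigma x)-T(\sigma)\le T(\sigma xy)-T(\sigma y)\le1\qquad\text{for all }\sigma,x,y. \tag{2}$$

Equivalently, $|\sigma|-T(\sigma)+T(\emptyset)$ satisfies the rank axioms of a matroid [13], repeated points being treated as different elements. Changing one observation changes $T$ by at most one. The following are nullities.

(a) The size of the sample minus the number of its distinct values, or minus the dimension of its linear span.

(b) The overflow $\sum_j(N_j-b_j)_+$, where the $N_j$ are the counts in the cells of a finite partition and the $b_j$ are integers.

(c) The number of observations left over by a maximum matching to fixed measurable sets $J_1,\dots,J_n$, each set receiving at most one observation lying in it. This is the transversal matroid.

(d) On the line, $\max_t(N(t)-b(t))$, where $N(t)$ is the number of observations not exceeding $t$ and $b$ is integer-valued and bounded below.

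In (d), appending $x$ raises $T$ exactly when some maximizer $t$ satisfies $t\ge x$. This remains so after $y$ is appended. Indeed, if some maximizer $t'$ satisfies $t'\ge y$, then $\max(t,t')$ is a new maximizer, and otherwise $t$ is.

We may always adjoin to $S$ a *free point* $*$, with $T(\sigma*)=T(\sigma)$, or a *loop* $\circ$, with $T(\sigma\circ)=T(\sigma)+1$. Both operations preserve (2).

Three elementary facts will be used.

First, an inequality between continuous functions of finitely many expectations need only be proved for finite $S$. Replace each distribution involved by the empirical distribution of a large sample from it. Integrals of bounded measurable functions against products of these distributions converge in probability, by the law of large numbers for $V$-statistics.

Second, say that we *average a pair* when we replace both $P_i$ and $P_j$ by $\frac12(P_i+P_j)$. A suitable sequence of such steps makes all $n$ distributions converge to $\bar P$ in total variation. To see this, record each distribution by its vector of coefficients in terms of the original ones, and always average the two vectors farthest apart.

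Third, call a symmetric matrix $M$ *hyperbolic* if it has at most one positive eigenvalue, and write $M(u,v)=u^TMv$. Hyperbolicity is preserved under limits and under subtraction of a positive semidefinite matrix. If $M$ is hyperbolic and $M(p,p)>0$, then

$$M(u,u)\le M(u,p)^2/M(p,p)\qquad\text{for all }u. \tag{3}$$

The next lemma is known in substance; see [5] for the second differences of a rank function.

LEMMA 1.1. *Let $T$ be a nullity.*

(i) *If $S$ is finite, the matrix $1\{T(\sigma xy)\le k\}$, $x,y\in S$, is hyperbolic for every $\sigma$ and every integer $k$.*

(ii) $E\,T(X)\le E\,T(Y)$.

PROOF. Let $S$ be finite, put $l(x)=T(\sigma x)-T(\sigma)$, and write

$$T(\sigma xy)=T(\sigma)+l(x)+l(y)+K(x,y).$$

By (2), $K$ takes the values $0$ and $1$, and it vanishes unless $l(x)=l(y)=0$. If $K(x,y)=K(y,z)=1$, then

$$T(\sigma xz)+1\ge T(\sigma xyz)\ge T(\sigma xy)+T(\sigma yz)-T(\sigma y)=T(\sigma)+2,$$

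so $K(x,z)=1$. Thus $K$ consists of disjoint diagonal blocks of ones, and is positive semidefinite.

According as $k-T(\sigma)$ is negative, $0$, $1$ or at least $2$, the matrix in (i) equals

$$0,\qquad(\mathbf 1-l)(\mathbf 1-l)^T-K,\qquad\mathbf 1\mathbf 1^T-ll^T,\qquad\text{or}\qquad\mathbf 1\mathbf 1^T.$$

Each of these is hyperbolic.

Averaging the pair $P_i,P_j$ increases $E\,T$ by $E\,K(w,w)\ge0$, where $w=\frac12(P_i-P_j)$ and $\sigma$ consists of the other observations. This proves (ii). ∎

**2. Notation.** Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Let

(N1) $$\psi(z)=\varphi(z)+z\Phi(z)=E(z-Z)_+ ,$$

so that $\psi'=\Phi$ and $\psi(z)>\max(z,0)$. For $0<g<1$ let

(N2) $$\Theta(g)=z/\psi(z),\qquad z=\Phi^{-1}(g).$$

Then $\Theta'(g)=\psi(z)^{-2}$. The function $\Theta$ increases from $-\infty$ to $1$, and $\Theta(\frac12)=0$. For $0<g\le c<1$ let

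(N3) $$\rho_c(g)=\big(c^{-1}-\Theta(g)\big)^{-1},\qquad\rho_c(0)=0 .$$

We have

$$\rho_c'(g)=\rho_c(g)^2\,\Theta'(g)=\big(\psi(z)/c-z\big)^{-2}.$$

The quantity $\psi(z)/c-z$ is positive, and it decreases as long as $\Phi(z)\le c$. Hence *$\rho_c$ is convex on $[0,c]$.*

Given a nullity $T$, an integer $k$ and independent observations $X_1,\dots,X_m$, $m\ge0$, let

(N4) $$H(Q,R)=P[T(X_1,\dots,X_m,U,V)\le k],$$

where $U$ and $V$ are two further independent observations with distributions $Q$ and $R$. A measurable set $G\subset S^m$ is called *safe* if

(N5) $$T(\sigma xy)\le k\qquad\text{for all }\sigma\in G\text{ and }x,y\in S .$$

We abbreviate $P[(X_1,\dots,X_m)\in G]$ to $P[G]$.

On the real line, a *band* and its *widening by $r$ ranks* are the events

(N6) $$B=\{a(t)\le N(t)\le b(t)\text{ for all }t\},$$

(N7) $$B^r=\{a(t)-r\le N(t)\le b(t)+r\text{ for all }t\},$$

where $a$ and $b$ are arbitrary real functions. The letters $C,C_0,C_1$ denote absolute constants.

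**3. Main theorems.** We begin with the concavity inequality on which the rest depends.

THEOREM 1.1. *Let $T$ be a nullity, and let $Q,R$ be distributions on $S$. Then*

$$H(Q,Q)H(R,R)-H(Q,R)^2\le0. \tag{4}$$

*If $G$ is safe, $0<g<1$ and $g\le P[G]$, then*

$$H(Q,Q)+H(R,R)-2H(Q,R)\le\Theta(g)\,\big[H(Q,Q)H(R,R)-H(Q,R)^2\big]. \tag{5}$$

*In particular, the left side of* (5) *is nonpositive when $P[G]\ge\frac12$.*

Inequality (4) is known from the theory of Lorentzian, or completely log-concave, polynomials [1], [3]. Its proof below is the usual eigenvalue argument ([1], [12], [17]). The new assertion is (5).

The continuous analogue of (5) is $f''\le\Theta(f)(ff''-f'^2)$, which says exactly that $\Phi^{-1}(f)$ is concave. The function $\Theta$ cannot be improved. If $T$ counts heads in fair coin tosses, $Q$ and $R$ are the two point masses, and $k=\frac12(m+zm^{1/2})+O(1)$, then the ratio of the two differences in (5) tends to $z/\psi(z)$, while the safe set $\{T\le k-2\}$ has probability tending to $\Phi(z)$.

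PROOF. By continuity we may assume $g<P[G]$. We may also assume that $S$ is finite and contains a free point $*$; adjoining one leaves $G$ safe. Regard $H$ as a matrix indexed by $S$. We prove the following by induction on $m$, for all nullities at once.

(A) $H$ is hyperbolic.

(B) If $0<g<P[G]$, the bordered matrix $\hat H=\begin{pmatrix}H&\mathbf 1\\ \mathbf 1^T&\Theta(g)\end{pmatrix}$ is hyperbolic.

These imply the theorem. Inequality (4) follows from (A) and (3). By (B), the Gram matrix

$$\begin{pmatrix}H(Q,Q)&H(Q,R)&1\\ H(Q,R)&H(R,R)&1\\ 1&1&\Theta(g)\end{pmatrix}$$

is hyperbolic. Since $H(Q,Q)\ge g>0$, it has exactly one positive eigenvalue. Its determinant is therefore nonnegative, and this is (5).

Let $m=0$. Then (A) is Lemma 1.1(i). If $P[G]>0$, all entries of $H$ equal $1$. The quadratic form of $\hat H$ at $(u,a)$ is then $(\mathbf 1^Tu+a)^2-(1-\Theta(g))a^2$, which gives (B).

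Now let $m\ge1$, and let $p$ be the distribution of $X_m$. By continuity we may suppose that $p_x>0$ for all $x$. Let $H_x$ be the matrix obtained by fixing $X_m=x$. The induction hypothesis applies to it, because $\sigma\mapsto T(\sigma x)$ is a nullity. By the symmetry of $T$,

$$H=\sum_xp_xH_x,\qquad H_x(u,p)=(Hu)_x,\qquad h_x:=H_x(p,p)=(Hp)_x. \tag{6}$$

*Proof of* (A). If $h_x=0$, then $H_x$ and the $x$th row of $H$ vanish, and we discard $x$. By (3) and (6),

$$H(u,u)\le\sum_xp_x(Hu)_x^2/h_x .$$

Put $L=\operatorname{diag}(p_x/h_x)$ and $M=L^{1/2}HL^{1/2}$. The last display says that every eigenvalue $\lambda$ of $M$ satisfies $\lambda\le\lambda^2$.

The matrix $M$ has nonnegative entries and fixes the positive vector $L^{-1/2}p$. It is irreducible, since $H(x,*)\ge H(x,y)$ for all $x,y$. By the Perron–Frobenius theorem, $1$ is a simple eigenvalue and the others are smaller. They are therefore nonpositive.

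*Proof of* (B). Put

$$\theta=\Theta(g),\qquad g_x=g\,\frac{P[G\mid X_m=x]}{P[G]},\qquad c_x=\max(g,g_x).$$

Then $\sum p_xg_x=g$, and either $g_x=0$ or $0<g_x<P[G\mid X_m=x]$.

The number $h_x$ is the probability that $T(X_1,\dots,X_{m-1},x,U,V)\le k$, where $U$ and $V$ have distribution $p$. This event occurs if $(X_1,\dots,X_{m-1},x)\in G$, and it also occurs if $(X_1,\dots,X_{m-1},U)\in G$. Hence

$$h_x\ge c_x>0 .$$

When $g_x>0$, apply (3) to the bordered matrix of $H_x$ and the vectors $(v,-b)$ and $(p,0)$. For every vector $v$ and real $b$ we obtain

$$H_x(v,v)\le2b\,\mathbf 1^Tv-b^2\Theta(g_x)+\big((Hv)_x-b\big)^2/c_x. \tag{7}$$

When $g_x=0$, statement (A) for $H_x$ gives (7) with $b=0$ and the term in $\Theta$ omitted.

Suppose that $Hv=0$ and $\mathbf 1^Tv\ne0$. Taking $b=0$ in (7) shows that $H_x(v,v)\le0$ for all $x$. Taking $b$ small and of the appropriate sign makes the inequality strict when $g_x>0$. This contradicts $H(v,v)=0$.

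Thus $\mathbf 1$ is orthogonal to the kernel of $H$, and we may choose $v$ with $Hv=\mathbf 1$. Let $s=\mathbf 1^Tv=H(v,v)$. The quadratic form of $\hat H$ at $(u,a)$ equals

$$H(u+av,\,u+av)-(s-\theta)a^2 .$$

In view of (A), it remains to show that $s\ge\theta$.

Fix $x$, write $\rho=\rho_{c_x}$, and use (7) with $b=b_x=\rho(g_x)/\rho(g)$. Substituting from (N3) gives

$$H_x(v,v)\le2b_x(s-\theta)+\theta-\frac{b_x-1}{\rho(g)} , \tag{8}$$

and this includes the case $g_x=b_x=0$. The convexity of $\rho$ on $[0,c_x]$ gives

$$\frac{b_x-1}{\rho(g)}\ge\Theta'(g)(g_x-g). \tag{9}$$

The right side of (9) has mean zero under $p$. Averaging (8) therefore yields

$$s-\theta\le2\bar b\,(s-\theta),\qquad\bar b=\sum_xp_xb_x. \tag{10}$$

Finally, $\rho_c(g)$ increases with $c$, and $c_x=g$ when $g_x\le g$. So (9) implies, for every $x$,

$$b_x-1\ge\rho_g(g)\,\Theta'(g)(g_x-g).$$

Hence $\bar b\ge1$, and (10) forces $s\ge\theta$. ∎

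To use Theorem 1.1 we must locate the median of $T$ for a heterogeneous sample. The theorem itself does this, by way of a discrete version of Kwapień's result.

THEOREM 1.2. *If $T$ is a nullity and $k$ is an integer with $k\ge E\,T(X)+\frac34$, then $P[T(X)\le k]\ge\frac12$.*

PROOF. Put $F_j=P[T(X)\le j]$ and $\delta_j=F_j-F_{j-1}$. Adjoin a loop and a free point, and let $Q$ and $R$ be the point masses at them. Apply (5) with $m=n$, threshold $j+1$ and safe set $\{T\le j-1\}$. The three values of $H$ are $F_{j-1}$, $F_j$ and $F_{j+1}$. When $0<F_{j-1}<1$, we obtain

$$(1-\theta F_j)(\delta_{j+1}-\delta_j)+\theta\,\delta_j\delta_{j+1}\le0,\qquad\theta=\Theta(F_{j-1}). \tag{11}$$

In this range $\delta_j=0$ would force $\delta_{j+1}=0$, and so on indefinitely, which is impossible. The support of $T(X)$ is therefore an interval of integers $j_0,\dots,j_1$.

Let $z_j=\Phi^{-1}(F_j)$. For $j_0\le j<j_1$, with $c=F_j$, we have

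$$\frac1{\delta_{j+1}}-\frac1{\delta_j}\ \ge\ \frac{\rho_c(F_{j-1})}{c^2}-\frac1c\ \ge\ \frac{z_j}{\varphi(z_j)}-\frac{\delta_j}{\varphi(z_j)^2}. \tag{12}$$

The first inequality is (11) rearranged, and is trivial for $j=j_0$. The second is the tangent inequality for $\rho_c$ at $c$, where $\rho_c(c)=c\,\psi(z_j)/\varphi(z_j)$ and $\rho_c'(c)=c^2/\varphi(z_j)^2$.

Let $\xi$ be the polygonal function on $[0,1]$ through the points $(F_j,j)$, $j_0-1\le j\le j_1$, and let $q=\xi\circ\Phi$. Then $E\,q(Z)=E\,T(X)-\frac12$. It suffices to prove that $q(0)\le E\,T(X)+\frac34$.

Since $q'$ has bounded variation, Taylor's formula gives

$$E\,q(Z)-q(0)=\int\psi(-|z|)\,dq'(z).$$

On $(z_{j-1},z_j)$ we have $q'=\varphi/\delta_j$. At $z_j$, the jump of $q'$ is $\varphi(z_j)$ times the left side of (12).

Put $\omega(z)=z\psi(-|z|)$, with $\omega(\pm\infty)=0$, and let $\bar\omega_j$ be the mean of $\omega(Z)$ given $z_{j-1}<Z<z_j$. By (12) and the bound $\psi(-|z|)\le\varphi(z)$,

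$$E\,q(Z)-q(0)\ge\sum_{j=j_0}^{j_1}\big(\omega(z_j)-\bar\omega_j\big)-\sum_{j=j_0}^{j_1-1}\delta_j. \tag{13}$$

The function $\omega$ is odd. For $z>0$ we have $\omega'(z)=\varphi(z)-2z\Phi(-z)$, and

$$z\Phi(-z)/\varphi(z)=\int_0^\infty e^{-t-t^2/(2z^2)}\,dt$$

increases from $0$ to $1$. Thus $\omega$ has a single critical point on $(0,\infty)$, where its value is $z\varphi(z)/2\le\varphi(1)/2<\frac18$. The total decrease of $\omega$ over the line is consequently less than $\frac14$.

The first sum in (13) is therefore at least $-\frac14$, and the second is at most $1$. Hence $q(0)\le E\,q(Z)+\frac54=E\,T(X)+\frac34$. ∎

LEMMA 1.2. *Let $T$ be a nullity, $k$ an integer and $A\subset S^n$ measurable. Suppose that $T\le k$ on every sample which differs from a member of $A$ in at most two places. Suppose also that $A$ has probability at least $\frac12$ under every product of $n$ distributions with average $\bar P$. Then*

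$$P[T(X)>k]\le P[T(Y)>k]. \tag{14}$$

PROOF. Consider such a product and single out two of its factors, $Q$ and $R$. Let $G$ be the set of values of the other $n-2$ observations given which $A$ has positive conditional probability. Then $G$ is safe and $P[G]\ge\frac12$. By (5) with $g=\frac12$,

$$H\Big(\frac{Q+R}2,\frac{Q+R}2\Big)\le H(Q,R).$$

So averaging a pair never increases $P[T\le k]$. Repeating this and passing to the limit gives (14). ∎

The extension of Hoeffding's theorem now follows.

THEOREM 1.3. *Let $T$ be a nullity, let $X_1,\dots,X_n$ be independent, and let $Y_1,\dots,Y_n$ be i.i.d. with the average distribution. Then* (14) *holds for every integer $k\ge E\,T(Y)+3$.*

PROOF. Let $A=\{T\le k-2\}$. By Lemma 1.1(ii), $k-2\ge E\,T+1$ under every product of distributions with average $\bar P$. By Theorem 1.2, each such product gives $A$ probability at least $\frac12$. Lemma 1.2 applies. ∎

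The mean can be replaced by the median at the price of a logarithmic margin.

THEOREM 1.4. *Let $T$ be a nullity and $\mu$ an integer with $P[T(Y)\le\mu]\ge\frac12$. For every integer $k\ge\mu+C\log n$ we have $P[T(X)\le k-2]\ge\frac12$, and* (14) *holds.*

PROOF. By Lemma 1.2 only the first assertion needs proof. For $0\le s\le1$, give the $i$th observation the distribution $P_i^s=(1-s)P_i+s\bar P$. Put

$$f_k(s)=P[T\le k],\qquad u_k(s)=\big(\tfrac12-f_k(s)\big)_+ .$$

We first show that

$$s(1-s)f_k'(s)\le C_0\,u_{k-2}(s),\qquad0<s<1. \tag{15}$$

Write $f=f_k(s)$ and $u=u_{k-2}(s)$. If $f=0$ the derivative vanishes, so assume $f>0$. Let

$$e_i(x)=P[T\le k\mid X_i=x]-f,\qquad a_{ij}=\int e_i\,dP_j^s .$$

Then $a_{ii}=0$. Since $\bar P-P_i=(\bar P-P_i^s)/(1-s)$ and $\bar P$ is the average of the $P_j^s$,

$$f_k'(s)=\frac1{n(1-s)}\sum_{i<j}(a_{ij}+a_{ji}).$$

Apply Theorem 1.1 with $Q=P_i^s$ and $R=P_j^s$ to the other $n-2$ observations. The three values of $H$ are $f+a_{ji}$, $f$ and $f+a_{ij}$. The safe set $\{T\le k-2\}$ has probability at least $\frac12-u$. If $u<\frac12$, then (5) reads

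$$(1-\theta f)(a_{ij}+a_{ji})\le\theta\,a_{ij}a_{ji},\qquad\theta=\Theta(\tfrac12-u)\le0 .$$

Because $\Theta$ is smooth and vanishes at $\frac12$, we have $\min(1,|\theta|)\le C_0u$ for some $C_0\ge2$. Hence

$$f\,(a_{ij}+a_{ji})\le C_0u\,(a_{ij}^2+a_{ji}^2).$$

If $u=\frac12$, the same bound follows from (4).

Next use Jensen's inequality, the bound $\bar P\le P_i^s/s$, and Bessel's inequality for the orthogonal projections $e_i(X_i)$ of the indicator of $\{T\le k\}$. They give

$$\frac1n\sum_{i,j}a_{ij}^2\le\sum_i\int e_i^2\,d\bar P\le\frac1s\sum_i\int e_i^2\,dP_i^s\le\frac{f(1-f)}s .$$

This proves (15).

Let $F=P[T(Y)\le\mu]$. The Efron–Stein inequality [6] bounds a variance by half the sum of the mean square changes caused by resampling one observation. Here it gives $F(1-F)\le n\,P[T(Y)=\mu+1]$. Since $F\ge\frac12$,

$$f_k(1)\ge\tfrac12+\tfrac1{4n}\qquad\text{for }k\ge\mu+1 .$$

Let $\varepsilon=1/(16n^2)$. Changing $s$ by $\varepsilon$ changes $f_k$ by at most $1/(16n)$. Let $s$ decrease from $1-\varepsilon$ to $\varepsilon$ according to $ds/dt=-s(1-s)$. This takes a time at most $2\log(16n^2)$. Regard $f_k$ and $u_k$ as functions of $t$. By (15),

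$$f_k(t)\ge\frac12+\frac3{16n}-C_0\int_0^tu_{k-2}(\tau)\,d\tau,\qquad k\ge\mu+1 .$$

Starting from $u_k\le1$, induction on $r\ge1$ shows that for $k\ge\mu+2r-1$,

$$f_k(t)\ge\frac12+\frac3{16n}-\frac{(C_0t)^r}{r!},\qquad u_k(t)\le\frac{(C_0t)^r}{r!}.$$

For $r=\lceil C_1\log n\rceil$ with $C_1$ large, $(C_0t)^r/r!\le1/(8n)$ throughout. Passing from $s=\varepsilon$ to $s=0$ gives $P[T(X)\le\mu+2r-1]\ge\frac12$. ∎

We return to the empirical process of real observations. No continuity of the distributions is assumed.

COROLLARY 1.1. *Let $W=\sup_t(N(t)-b(t))$, where $b$ is a real function bounded below. Then*

$$P[W(X)>x]\le P[W(Y)>x]$$

*if $x\ge E\,W(Y)+4$, or if $x$ exceeds a median of $W(Y)$ by at least $C\log n$. In particular,*

$$P[n^{1/2}D^\pm(X)>\lambda]\le e^{-2\lambda^2},\qquad P[n^{1/2}D(X)>\lambda]\le2e^{-2\lambda^2} \tag{16}$$

*whenever*

$$\lambda\ge\lambda_n:=\min\Big\{\sqrt{\pi/8}+\frac4{\sqrt n},\ \ \sqrt{\tfrac12\log2}+\frac{C\log n}{\sqrt n}\Big\}.$$

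PROOF. By example (d),

$$T=\max_t\big(N(t)-\lfloor b(t)+x\rfloor\big)=\lceil W-x\rceil$$

is a nullity. We have $T<W-x+1$, and $T>0$ exactly when $W>x$. Apply Theorems 1.3 and 1.4 with $k=0$, enlarging $C$.

For (16), take $b=n\bar F$. By (1), $n^{1/2}D^+(Y)$ has mean at most $\sqrt{\pi/8}$ and a median at most $\sqrt{\frac12\log2}$. Reflecting the observations gives the result for $D^-$, and adding the two bounds gives it for $D$. ∎

For example, Massart's 95 per cent band has $\lambda=1.358\ldots$. It is valid for every independent sample of size $n\ge30$, where Bretagnolle's bound would require $\lambda=1.531\ldots$.

The next corollary is a finite-sample form of Theorem 1.5 of [15], for levels up to about $\frac12$. The band need not be symmetric.

COROLLARY 1.2. (i) *If $B$ is a band with $P[Y\in B]\ge\frac12$, and $r\ge C\log n$, then*

$$P[X\in B^r]\ge P[Y\in B^r].$$

(ii) *We have $P[D(X)>d]\le P[D(Y)>d]$ if $d$ exceeds a median of $D(Y)$ by at least $C(\log n)/n$. The same holds if*

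$$n^{1/2}d\ge\max\big(\sqrt{\log2},\ \lambda_n\big)+2n^{-1/2}.$$

PROOF. A nonempty band requires of the order statistics that $X_{(i)}\le t$ whenever $a(t)>i-1$, and that $X_{(i)}>t$ whenever $b(t)<i$. It therefore has the form $\{X_{(i)}\in J_i\text{ for all }i\}$. Here $J_i$ is the intersection of a lower half-line increasing in $i$ and an upper half-line decreasing in $i$.

Any matching of the observations to these intervals can be uncrossed into the increasing one. So the band is the event $\{T\le0\}$ for the nullity of example (c).

Let $T$ be this nullity for $B$. A sample with $T\le j$ can be brought into $B$ by changing $j$ observations, so it lies in $B^j$. By Theorem 1.4 with $\mu=0$, and with $C$ enlarged, $B^{r-2}$ has probability at least $\frac12$ under every product of distributions with average $\bar P$. Apply Lemma 1.2 with $A=B^{r-2}$, $k=0$ and the nullity of $B^r$. This proves (i), and with it the first assertion of (ii).

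Under the last hypothesis, (16) shows that $A=\{D\le d-2/n\}$ has probability at least $1-2\cdot\frac14$ under every such product. Lemma 1.2 again applies. ∎

It remains to ask how far the thresholds can be lowered. Let $n$ be even, let half of the $X_i$ equal $1$ and the others $0$, and let $T$ count the ones. The mean and the median of $T(Y)$ are $n/2$, and (14) fails at $k=n/2-1$. So Theorem 1.3 is best possible up to its additive constant. Letting $n\to\infty$ in this example shows also that the probability $\frac12$ in the hypotheses of Theorem 1.4 and Corollary 1.2(i) cannot be replaced by a smaller number.

Nor can the margin in Theorem 1.4 be omitted, even at arbitrarily small levels. Fix $n\ge3$ and $d\ge n$. Let $S=\mathbb F_2^d\setminus\{0\}$, let $T$ be the size of the sample minus the dimension of its span, and let $k=0$. Put

$$w(x)=(-1)^{x_1}+(2^d-1)^{-1},$$

a signed measure of total mass zero. Let $n-2$ observations have the uniform distribution $p$ on $\{x_1=1\}$.

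If these observations are linearly independent, two further points preserve independence exactly when they lie in different nontrivial cosets of the span. All such cosets have the same positive $w$-mass. Hence $H(w,w)>0$, and this persists when $p$ is replaced by a nearby strictly positive distribution $\bar P$.

Giving two of the $n$ observations the distributions $\bar P\pm\varepsilon w$ then raises $P[T>0]$ by $\varepsilon^2H(w,w)$. Yet $P[T(Y)>0]$ can be made arbitrarily small by taking $d$ large.

We have not determined whether the constant $3$ in Theorem 1.3 can be replaced by $0$, or whether $C\log n$ in Theorem 1.4 can be replaced by a constant. The two-sided bound in (16) is trivial for $\lambda\le\sqrt{\frac12\log2}$, and it is not proved here between that value and $\lambda_n$.
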